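# The Exact Welfare Cost of Necessary Envy-Freeness under Scoring Utilities and Capacities

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the allocation of indivisible items to agents with strict rankings, common lower and upper capacities, and utilities given by a common scoring function of the rank. Aziz, Huang, Mattei and Segal-Halevi (2019) showed that round robin is necessarily envy-free up to one item (NEF1) and is a 2-approximation of the maximum Borda welfare. We construct instances that show exactly how far any NEF1 allocation can improve on this factor. With one copy of each item, the best factor is $1.5148\ldots$ for equal loads, and it tends to 2 as the capacities are lifted. More generally, for every right-continuous scoring function, the best NEF1 guarantee equals the worst-case guarantee of the probabilistic serial rule. The lower bound also holds for any fixed number of copies per item, and when the average envy is allowed to be any vanishing fraction of the load.

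## 1 Introduction

When papers are assigned to reviewers, the organizer often knows only rankings and converts them into utilities by a scoring rule such as Borda. Two requirements are then natural. The total score should be high, and envy should be small for *every* utility function consistent with the rankings, since the scores are only a proxy.

Aziz et al. (2019) formalize the second requirement as NEF1. Their Constrained Round Robin (CRR) algorithm meets a given welfare target while staying close to a round-robin picking sequence. They show that such sequences attain half of the maximum Borda welfare. This leaves two things unresolved. (1) The factor 2 concerns one procedure, and a designer who searches through all NEF1 allocations might do much better. (2) It is not clear how much envy a higher target forces.

We therefore ask: *how much of the optimal score can be guaranteed by an allocation with little necessary envy?*

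**Our Contribution.** Let $k$ be the average number of items per agent, and suppose that every agent must receive between $\gamma k$ and $\beta k$ items. For a non-increasing, right-continuous scoring function $f$ we define a number $\lambda=\lambda(f,\gamma,\beta)$.

Our main result (Theorem 1) is a family of instances on which *every* feasible allocation obtains at most a $\lambda+\varepsilon$ fraction of the optimum, plus a term linear in its average necessary envy divided by $k$. It holds for any fixed number of copies per item. With one copy per item, an NEF1 allocation attaining the fraction $\lambda$ can always be found in polynomial time. In that case $\lambda$ is the exact guarantee (Theorem 2).

We then evaluate $\lambda$ for Borda scores and all $\gamma,\beta$. For equal loads it is the root $0.6601\ldots$ of $\lambda^3-3\lambda^2-3\lambda+3$. For Borda scores, equal loads and one copy per item, we prove two further results.

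- Raising the guarantee by a small $\delta$ requires $\Omega(\delta k)$ items of necessary envy, and $O(1+\delta k)$ items suffice, up to an error that vanishes with the number of items.
- Even ordinary envy-freeness up to one item (EF1) cannot guarantee more than $1-1/(3\sqrt3)\approx0.8076$ of the optimum.

## 2 Related Work

The closest work is by Bhalgat, Chakrabarty and Khanna (2011), who study Borda welfare in one-to-one matching. They show that the probabilistic serial (PS) rule of Bogomolnaia and Moulin (2001) obtains at least 66% of the optimum. They also give instances on which PS and random serial dictatorship obtain at most $2/3+o(1)$ of it.

We borrow two things from them: blocks of items with random shortlists, and the analysis of PS by counting exhausted items. In particular, the positive half of our equal-load Borda result is essentially their bound. Their negative results follow the run of a specific mechanism, and do not limit fair allocations in general. Indeed, in their setting every matching is NEF1. Our bound applies to all allocations with little envy, however they are found.

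Aziz, Freeman, Shah and Vaish (2024) round PS to allocations that are NEF1, which they call SD-EF1. We use their rounding. Liu and Pycia (2016) show that in large markets with rich preferences, envy-freeness together with ordinal efficiency characterizes PS. Our instances force a similar outcome with no efficiency assumption, by exploiting indivisibility.

Baumeister et al. (2017) bound the Borda welfare lost by fixed picking sequences without capacities. For arbitrary normalized additive utilities, the price of EF1 is $\Theta(\sqrt n)$ (Bei et al. 2021; Barman, Bhaskar and Shah 2020). Payan and Zick (2022) observe that round robin can violate EF1 when several copies of an item must go to distinct agents. Our positive results assume one copy.

## 3 Setting

### Agents and Utilities

There is a set $N$ of $n$ agents and a set $O$ of $m$ items. Each agent $i$ has a strict ranking of $O$, in which item $o$ has position $\operatorname{rank}_i(o)\in\{1,\dots,m\}$. A *prefix* of $i$ is an initial segment of her ranking.

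An allocation $p$ gives each item to exactly $r$ distinct agents, and $p(i)$ is the bundle of $i$. The *load* is $k=rm/n$. The allocation is *feasible* if $\gamma k\le|p(i)|\le\beta k$ for all $i$. Here $0\le\gamma\le1\le\beta$ are rational, and $\gamma k,\beta k$ are integers. We call $(\gamma,\beta)$ the *window*. The window $(1,1)$ means equal loads.

A *scoring function* is a non-increasing, right-continuous $f:[0,1]\to[0,1]$ with $f(0)=1$. We write $\bar f=\int_0^1f>0$. Utilities are additive, with
$$u_i(o)=f\big((\operatorname{rank}_i(o)-1)/m\big).$$
Borda scores, divided by $m$, correspond to $f(z)=1-z$.

### Fairness

The *necessary envy* of agent $i$ is
$$e_i(p)=\max_{j\in N}\ \max_{P\text{ a prefix of }i}\big(|p(j)\cap P|-|p(i)\cap P|\big)\ \ge 0 .$$
An allocation is *NEF$c$* if $e_i(p)\le c$ for all $i$.

Equivalently, for all $i,j$, at most $c$ items can be deleted from $p(j)$ so that $i$ has no envy under any positive utilities consistent with her ranking. For one direction, delete her $c$ favourite items of $p(j)$. For the other, take utilities close to the indicator of a prefix. Thus $c=1$ gives the NEF1 of Aziz et al. (2019).

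The weaker notion *EF1* requires this for $c=1$ and the given utilities $u_i$ only.

### Welfare

Let $W(p)=\sum_iu_i(p(i))$, and let $\mathrm{OPT}$ be its maximum over feasible allocations. Permuting the bundles of a feasible allocation at random shows that
$$\mathrm{OPT}\ge nk\bar f. \tag{1}$$

A *template* consists of an integer $T\ge1$ and, for $t=1,\dots,T$, an integer $0\le a_t<t$ and a positive rational $x_t\in[\gamma,\beta]$. Put $w_t=1/(Tx_t)$ and $w_0=1-\sum_{t\ge1}w_t$. We require $w_0\ge0$, and $w_0=0$ if $\gamma>0$. Set $a_0=0$. For $0\le t\le T$ and $1\le s\le T$, define
$$v_t(s)=\begin{cases}f(a_t/T)&\text{if }a_t<s\le t,\\ f((s-1)/T)&\text{otherwise.}\end{cases}$$
Each $v_t$ is non-increasing, and $v_t(1)=1$. Let
$$U=\frac1T\sum_{t=1}^Tf(a_t/T),\qquad V=\frac1T\sum_{t=0}^Tw_t\sum_{s=1}^Tv_t(s),\qquad \lambda(f,\gamma,\beta)=\inf_{\text{templates}}\frac VU .$$

Informally, the items form $T$ equal blocks. A fraction $w_t$ of the agents own bundles in block $t$, which they rank just after the first $a_t$ blocks. Then $U$ is the welfare per item when owners receive their bundles, and $V$ bounds it when all agents receive equal shares of every block.

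## 4 Limits on Combining Welfare and Fairness

We want envy to force nearly equal shares of every block. The difficulty is that an allocation can hide an agent's advantage by scattering her bundle, so that it barely meets anyone else's favourite items. The following lemma supplies shortlists of favourites that defeat every such attempt at once.

**Lemma 1.** *Fix integers $b,r\ge1$, reals $\eta,\delta\in(0,1)$, and the ratio $m/n$. For all sufficiently large $n$ there are sets $L_i\subseteq O$, $i\in N$, of size at most $\eta m$ with the following property. Let $(X_j)$ be any family of at least $\delta n$ sets, each of size at most $b$, in which every item occurs at most $r$ times. Then all but at most $\delta n$ agents $i$ have $X_j\subseteq L_i$ for some $j$.*

*Proof.* Put each item in each $L_i$ independently with probability $\eta/2$. By Hoeffding's inequality, the probability that some $L_i$ has more than $\eta m$ items is at most $ne^{-\eta^2m/2}=o(1)$.

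In a family as in the statement, each member meets at most $b(r-1)$ others. Greedy selection therefore finds $h=\lceil\delta n/(rb)\rceil$ pairwise disjoint members. So it suffices to prove the property for families of $h$ disjoint sets of size at most $b$.

Fix such a family and a set $A$ of more than $\delta n$ agents. The events $X_j\subseteq L_i$, for $j\le h$ and $i\in A$, are independent. Each has probability at least $(\eta/2)^b$. None of them occurs with probability at most
$$\big(1-(\eta/2)^b\big)^{h\delta n}=e^{-\Omega(n^2)}.$$
There are at most $(m+1)^{bh}2^n=e^{O(n\log n)}$ choices of the family and of $A$. A union bound completes the proof. ∎

Enlarging the shortlists preserves the covering property.

**Theorem 1.** *Fix a scoring function $f$, a window $(\gamma,\beta)$, an integer $r\ge1$ and $\varepsilon>0$, and let $\lambda=\lambda(f,\gamma,\beta)$. There are instances with this window, $r$ copies per item and arbitrarily large load $k$, in which every feasible allocation $p$ satisfies*
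$$W(p)\le(\lambda+\varepsilon)\,\mathrm{OPT}+\sum_{i\in N}e_i(p).$$
*In particular, if the average necessary envy of $p$ is at most $c$, then $W(p)\le\big(\lambda+\varepsilon+c/(k\bar f)\big)\mathrm{OPT}$.*

*Proof.* **Parameters.** Choose a template with $V<(\lambda+\varepsilon)U$. By right-continuity, there are $\eta\in(0,1/T)$ and $\delta\in(0,1)$ such that
$$V+(T+1)\delta\beta\le(\lambda+\varepsilon)U_\eta,\qquad\text{where }U_\eta=\frac1T\sum_{t=1}^Tf(a_t/T+\eta). \tag{2}$$
Let $k$ be any positive integer for which $\gamma k$, $\beta k$ and all $x_tk$ are integers. Let $m$ be a sufficiently large common multiple of $k$ and the numbers $Tx_tk$, and let $n=rm/k$.

**The instance.** Split $O$ into equal blocks $B_1,\dots,B_T$. Write $D_s=B_1\cup\dots\cup B_s$, with $D_0=\emptyset$. A list is in *block order* if items of earlier blocks come first.

Cut $B_t$ into *lots* of $x_tk$ items, and give each lot $r$ owners, all owners being distinct. The owners of lots in $B_t$ have *type* $t$, and there are $w_tn$ of them. The other $w_0n$ agents have type 0 and own nothing. Such agents exist only if $\gamma=0$, so giving every lot to its owners is feasible.

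Apply Lemma 1 with parameters $b=\beta k$, $r$, $\eta/2$ and $\delta$. Add each owner's lot to her shortlist. For large $m$ we still have $|L_i|\le\eta m$. An agent $i$ of type $t$ ranks three groups of items, one after another, each in block order:

1. $D_{a_t}$;
2. $L_i\cap(D_t\setminus D_{a_t})$;
3. all remaining items.

These rankings have three properties.

- **(a)** For each $s$, agent $i$ has a prefix $P$ with $L_i\cap D_s\subseteq P\subseteq D_s$. If $s\le a_t$ or $s\ge t$, take $P=D_s$. Otherwise take $P=D_{a_t}\cup(L_i\cap D_s)$.
- **(b)** Every $o\in B_s$ has $u_i(o)\le v_t(s)$. Indeed, $o$ comes after all of $D_{a_t}$ if $a_t<s\le t$, and after all of $D_{s-1}$ otherwise.
- **(c)** An owner's lot lies within her first $a_tm/T+\eta m$ positions. Hence $\mathrm{OPT}\ge nkU_\eta$.

**Few agents can be ahead.** Let $p$ be feasible. Write $e_i=e_i(p)$, $\bar e=\frac1n\sum_ie_i$ and $F_i(s)=|p(i)\cap D_s|$. Since every item is allocated $r$ times,
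$$\sum_iF_i(s)=nks/T. \tag{3}$$

Fix $s$. Let $J$ be a set of $\lceil\delta n\rceil$ agents with the largest values $F_j(s)$, and let $g(s)$ be the smallest of these values. Apply the covering property to the sets $p(j)\cap D_s$, $j\in J$. All but at most $\delta n$ agents $i$ have $p(j)\cap D_s\subseteq L_i$ for some $j\in J$. For such an agent, the prefix $P$ in (a) gives
$$g(s)\le|p(j)\cap P|\le|p(i)\cap P|+e_i\le F_i(s)+e_i .$$
For the other agents we use $g(s)\le\beta k$. Averaging over all agents and applying (3),
$$g(s)\le ks/T+\bar e+\delta\beta k. \tag{4}$$

**The welfare.** For each $s$, fewer than $\delta n$ agents have $F_i(s)>g(s)$. So fewer than $T\delta n$ agents exceed $g(s)$ for some $s$, and each of them has utility at most $\beta k$.

Let $i$ be any other agent, of type $t$, and set $v_t(T+1)=0$. The differences $v_t(s)-v_t(s+1)$ are non-negative and sum to 1. By (b), summation by parts and (4),
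$$u_i(p(i))\le\sum_{s=1}^T\big(v_t(s)-v_t(s+1)\big)F_i(s)\le\frac kT\sum_{s=1}^Tv_t(s)+\bar e+\delta\beta k .$$
Summing over all agents,
$$W(p)\le nk\big(V+(T+1)\delta\beta\big)+n\bar e .$$
The first claim follows from (2) and (c). The second then follows from (1). ∎

**Remark.** The theorem applies to CRR with any welfare target. On these instances, a target of $(\lambda+\varepsilon+\delta)\mathrm{OPT}$ forces an average necessary envy of at least $\delta\bar fk$ items. No change to the picking rule can avoid this.

## 5 Meeting the Bound

In this section $r=1$. In the PS rule, all agents simultaneously eat their best unexhausted item at unit speed, until nothing remains. A picking sequence is *recursively balanced* if it consists of rounds in which every agent picks once, with the last round possibly incomplete. Round robin is such a sequence.

Both procedures use up the items in some order. The next lemma holds for every order.

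**Lemma 2.** *Let $o_1,\dots,o_m$ be any enumeration of $O$. Define $M_i(s)=\max_{t\ge s}u_i(o_t)$ and $H(s)=\frac1n\sum_iM_i(s)$. Then $\sum_{s=1}^mH(s)\ge\lambda\,\mathrm{OPT}$ and $\sum_{s=1}^mH(s)\ge m\bar f$.*

*Proof.* Any $m-s+1$ items include one of rank at most $s$. Hence $M_i(s)\ge f((s-1)/m)$, which gives the second inequality.

Let $q$ be an optimal allocation, and let $i(t)$ be the agent who receives $o_t$. Set
$$T=m,\qquad a_t=\min\{\operatorname{rank}_{i(t)}(o_t),\,t\}-1,\qquad x_t=|q(i(t))|/k .$$
Then $w_t=1/(n|q(i(t))|)$, so the weights of each non-empty bundle sum to $1/n$. Thus $w_0$ is the fraction of empty bundles, and we have a template. Moreover,
$$f(a_t/m)=\max\{u_{i(t)}(o_t),\,v_0(t)\},$$
so $mU\ge\mathrm{OPT}$.

We have already shown that $M_i(s)\ge v_0(s)$ for all $i$ and $s$. For $s\le t$, both terms of the maximum above are at most $M_{i(t)}(s)$. Hence $M_{i(t)}(s)\ge v_t(s)$ for all $s$. Averaging gives $H(s)\ge\sum_{t=0}^mw_tv_t(s)$. Therefore $\sum_sH(s)\ge mV\ge\lambda mU\ge\lambda\,\mathrm{OPT}$. ∎

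**Proposition 1.** *Suppose that $r=1$.*

*(a) PS has welfare at least $\lambda\,\mathrm{OPT}$. A feasible NEF1 allocation with at least the welfare of PS can be computed in polynomial time.*

*(b) Every recursively balanced sequence yields welfare at least $\big(1-1/(k\bar f)\big)\lambda\,\mathrm{OPT}$.*

*Proof.* (a) Enumerate the items in the order in which PS exhausts them. Item $o_t$ is not exhausted before time $t/n$. During $[(s-1)/n,s/n)$, agent $i$ therefore gains utility at rate at least $M_i(s)$. The total welfare is at least $\sum_sH(s)$, and Lemma 2 applies.

We round as in Aziz et al. (2024). For $\ell=1,\dots,\lceil k\rceil$, let the *slot* $(i,\ell)$ hold what $i$ eats during $[\ell-1,\ell)$. This is a fractional matching of slots to items. It covers every item and every slot with $\ell\le\lfloor k\rfloor$. The bipartite matching polytope is integral, so some matching within the same support covers these items and slots and has at least the same welfare. A maximum-weight matching computation finds one.

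Every agent receives $\lfloor k\rfloor$ or $\lceil k\rceil$ items, so the allocation is feasible. The item matched to $(j,\ell+1)$ was still unexhausted at time $\ell$. Hence $i$ ranks the item matched to $(i,\ell)$ at least as high. Each prefix of $i$ thus contains at most one more item of $j$ than of $i$.

(b) Enumerate the items in the order in which they are picked. In a complete round $\ell$, agent $i$ gains at least $M_i(\ell n)$. The round therefore contributes at least $nH(\ell n)$. Since $H$ is non-increasing and at most 1, the welfare is at least
$$\sum_{s>n}H(s)\ \ge\ \sum_sH(s)-n\ \ge\ \Big(1-\frac1{k\bar f}\Big)\sum_sH(s).$$
The last step uses $\sum_sH(s)\ge m\bar f$. Lemma 2 gives the claim, which is trivial if the factor is negative. ∎

Theorem 1 and Proposition 1(a) together give the following.

**Theorem 2.** *Fix a scoring function $f$, a window $(\gamma,\beta)$ and an integer $c\ge1$. Over all instances with this window and one copy per item,*
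$$\inf\ \frac{\max\{W(p):p\text{ feasible and NEF}c\}}{\mathrm{OPT}}\;=\;\inf\ \frac{W(\mathrm{PS})}{\mathrm{OPT}}\;=\;\lambda(f,\gamma,\beta).$$
*The same holds if $c\ge1$ depends on the load and $c=o(k)$.*

By Proposition 1(b), plain round robin approaches this guarantee as the load grows.

## 6 Evaluating the Bound

### Borda Scores

Let $\theta=\gamma(\beta-1)/(\beta-\gamma)$, with $\theta=0$ if $\gamma=\beta$. If $\gamma>0$, then $\theta/\gamma+(1-\theta)/\beta=1$. Let $x^*(z)=\gamma$ for $z<\theta$ and $x^*(z)=\beta$ for $z\ge\theta$. For $\mu\ge0$ define
$$\varphi_\mu(z,x)=\max_{0\le y\le z}\Big(\mu y-\frac{y^2}{2x}\Big)=\int_0^z\max\{\mu-y/x,\,0\}\,dy .$$

**Proposition 2.** *For Borda scores, $\lambda$ is the unique $\mu\in(0,1)$ satisfying*
$$\int_0^1\varphi_\mu(z,x^*(z))\,dz=\frac{1-\mu}2. \tag{5}$$

*Proof.* The left side is continuous and non-decreasing in $\mu$. It vanishes at 0 and is positive at 1. So (5) has a unique solution $\mu$, and we write $\varphi=\varphi_\mu$.

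For a template, put $y_t=(t-1-a_t)/T\in[0,(t-1)/T]$. Direct summation gives
$$U=\frac{T+1}{2T}+\frac1T\sum_ty_t,\qquad V=\frac{T+1}{2T}+\frac1T\sum_t\frac{y_t(y_t+1/T)}{2x_t}. \tag{6}$$
Let $x(z)=x_t$ on $((t-1)/T,t/T]$. Since $\varphi$ is non-decreasing in $z$,
$$V-\mu U\ge\frac{1-\mu}2-\int_0^1\varphi(z,x(z))\,dz .$$

We claim that the integral is at most the left side of (5). If $\gamma=0$ or $\gamma=\beta$, then $x^*\equiv\beta$, and the claim holds because $\varphi$ is non-decreasing in $x$.

Otherwise write $1/x(z)=\sigma(z)/\gamma+(1-\sigma(z))/\beta$ with $\sigma(z)\in[0,1]$. The condition $w_0=0$ gives $\int_0^1\sigma=\theta$. The function $\varphi$ is convex in $1/x$, being a maximum of affine functions. The difference $\psi(z)=\varphi(z,\beta)-\varphi(z,\gamma)$ is non-decreasing, by the integral formula for $\varphi$. Hence
$$\int_0^1\varphi(z,x(z))\,dz\le\int_0^1\varphi(z,\beta)\,dz-\int_0^1\sigma\psi\le\int_0^1\varphi(z,\beta)\,dz-\int_0^\theta\psi .$$
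The last expression is the left side of (5). Thus $V\ge\mu U$ for every template, and $\lambda\ge\mu$.

Conversely, take $T$ with $\theta T$ an integer. Let $x_t=\gamma$ for $t\le\theta T$ and $x_t=\beta$ otherwise. Let $y_t$ be $\min\{(t-1)/T,\mu x_t\}$, rounded down to a multiple of $1/T$. This defines a template. The maximum defining $\varphi(z,x)$ is attained at $y=\min\{z,\mu x\}$. So (5) and (6) give $V-\mu U\to0$ as $T\to\infty$. Since $U\ge1/2$, we obtain $\lambda\le\mu$. ∎

When $\theta=0$, that is, for equal loads or when there is no lower capacity, (5) becomes
$$\beta^2\lambda^3-3\beta\lambda^2-3\lambda+3=0\quad(\beta\le5/3),\qquad\qquad\lambda=\frac12+\frac1{6\beta}\quad(\beta\ge5/3).$$

| Window $(\gamma,\beta)$ | Guarantee $\lambda$ | Approximation factor $1/\lambda$ |
|---|---|---|
| $(1,1)$ | 0.6601 | 1.515 |
| $(1/2,\,3/2)$ | 0.6145 | 1.627 |
| $(0,2)$ | $7/12$ | 1.714 |
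| $(0,\beta)$, $\beta\to\infty$ | $1/2$ | 2 |

So the factor 2 of Aziz et al. (2019) is the best constant that NEF1 permits over all windows, while each fixed window permits a smaller one.

**Example (approval scores).** Let $f=1$ on $[0,\alpha)$ and $f=0$ elsewhere, where $0<\alpha\le\sqrt2-1$. Assume equal loads, so that all $x_t=1$.

In a template, $U$ is the fraction of indices $t$ with $a_t<\alpha T$. For given $U$, the value $V$ is smallest when these indices come first, which gives $V\ge\alpha+(U-\alpha)^2/2$. Equality is approached for any $U\in[\alpha,1]$ by taking $a_t=0$ for $t\le UT$ and $a_t=t-1$ otherwise, with $T\to\infty$. Minimizing over $U$ yields
$$\lambda=\sqrt{\alpha^2+2\alpha}-\alpha .$$
The loss is therefore unbounded as the scores concentrate on the top ranks.

### Allowing More Envy

For Borda scores, Theorem 1 shows that NEF$c$ can add at most $2c/k$ to the guarantee at large loads. For equal loads, this linear rate is right up to a constant.

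**Proposition 3.** *Assume Borda scores, equal loads and $r=1$, and let $1\le c\le k$ be an integer. There is a feasible NEF$c$ allocation with welfare at least*
$$\Big(\lambda+(1-\lambda)\frac{c-1}k\Big)\mathrm{OPT}-\sqrt{2m\ln(2nm)} .$$

The error term is $o(\mathrm{OPT})$ as $m\to\infty$, since $\mathrm{OPT}\ge m/2$ and $n\le m$.

*Proof.* Let $q$ be optimal. Independently for each agent $i$, give her a uniformly random set of $c-1$ items of $q(i)$. Let $R$ be the set of remaining items and $m'=|R|$. Allocate $R$ by Proposition 1(a), using equal loads and the Borda utilities $u_i'$ of the rankings restricted to $R$. The combined allocation is feasible and NEF$c$.

Let $Z$ be the maximum of $\big||S\cap R|-|S|m'/m\big|$ over the non-empty final segments $S$ of all rankings. Then $|u_i'(o)-u_i(o)|\le Z/m'$ for all $i$ and all $o\in R$. Comparing with the restriction $q|_R$, the true welfare obtained on $R$ is at least $\lambda W(q|_R)-2Z$.

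Each $|S\cap R|$ is a sum of independent hypergeometric variables with $m'$ draws in total. By Hoeffding (1963), its centred moment generating function at $\zeta$ is at most $e^{\zeta^2m/8}$. There are at most $nm$ segments, so the standard maximal inequality gives $\mathbb E Z\le\sqrt{m\ln(2nm)/2}$.

Finally, $\mathbb E\,W(q|_R)=(1-\frac{c-1}k)\mathrm{OPT}$, and the items given out first have expected value $\frac{c-1}k\mathrm{OPT}$. The expected welfare is therefore at least the stated bound. ∎

### Ordinary EF1

A constant loss remains even if fairness is required only for the Borda utilities themselves.

**Proposition 4.** *For every $\varepsilon>0$ there is an instance with Borda scores, equal loads and $r=1$ in which every feasible EF1 allocation has welfare at most $\big(1-\frac1{3\sqrt3}+\varepsilon\big)\mathrm{OPT}$.*

*Proof.* Let $T$ be large, $k=T^2$, $a=\lceil T/\sqrt3\rceil$ and $\xi=a/T$. Let $m$ be a sufficiently large multiple of $T^3$, and let $n=m/k$. Split $O$ into equal blocks $B_1,\dots,B_T$, and cut the blocks into lots of $k$ items with one owner each. Put $G=B_1\cup\dots\cup B_a$.

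Define $d(o)=0$ for $o\in G$, and $d(o)=(s-1)/T$ for $o\in B_s$ with $s>a$. Extend $d$ additively. Then $d(O)=m(1-\xi^2)/2-O(m/T)$. Use Lemma 1 with $b=k$ and $\delta=1/T$ to obtain shortlists that contain their owners' lots and have size at most $m/T^2$.

The $\xi n$ owners of lots in $G$ are *picky*. Each ranks her own lot first and the other items in block order. Thus $u_i(o)\le1-d(o)$ for all $o$.

The other agents are *flexible*. For such an agent $i$, divide the first $m/T$ positions into $T$ equal segments. Place $L_i\cap G$ in segment 1, and $L_i\cap B_s$ in segment $s$ for each $s>a$. Fill the rest of these segments with other items of $G$, and put all remaining items afterwards. Then
$$u_i(o)\le1-\frac{d(o)}T\ \text{ for all }o,\qquad u_i(o)\ge1-\frac{d(o)}T-\frac1{T^2}\ \text{ for }o\in L_i .$$
Every lot lies in its owner's first $m/T$ positions, so $\mathrm{OPT}\ge m(1-1/T)$.

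Let $p$ be feasible and EF1. If $i$ is flexible and $p(j)\subseteq L_i$, then $u_i(p(i))\ge u_i(p(j))-1$ and the two inequalities above give
$$d(p(i))\le d(p(j))+k/T+T=d(p(j))+2k/T .$$
Let $g$ be the $\lceil n/T\rceil$-th smallest of the numbers $d(p(j))\in[0,k]$. By Lemma 1, all but at most $n/T$ flexible agents have $d(p(i))\le g+2k/T$. By the choice of $g$, all but at most $n/T$ picky agents have $d(p(i))\ge g$.

Let $C_1$ and $C_2$ be the totals of $d(p(i))$ over the picky and the flexible agents. We have shown
$$C_1\ge\xi ng-m/T,\qquad C_2\le(1-\xi)ng+3m/T .$$
Eliminating $g$ and using $C_1+C_2=d(O)$ gives $C_1\ge\xi\,d(O)-4m/T$. Hence
$$W(p)\le m-C_1\le m\Big(1-\frac{\xi(1-\xi^2)}2+O(1/T)\Big).$$
As $T\to\infty$, the term $\xi(1-\xi^2)/2$ tends to $1/(3\sqrt3)$. ∎

## 7 Conclusions

With one copy per item and scoring utilities, the best worst-case welfare guarantee of NEF1 allocations is exactly that of the probabilistic serial rule. Round robin approaches it as the load grows. A higher welfare target can force necessary envy proportional to the load, whichever algorithm is used.

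Three questions remain. First, our lower bound covers several copies per item, but we prove a matching guarantee only for one copy. Second, for ordinary EF1 with Borda scores and equal loads, we only place the best guarantee between $0.6601$ and $0.8076$. Third, our construction takes the number of agents exponentially large in the load, and the exact guarantee for a fixed number of agents is not determined here.
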